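\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lip}{\operatorname{Lip}}
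\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smin}{\sigma_{\min}}

\title{Quantifying the Benefit of Redundancy in Invertible Image Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-based image rescaling applies an invertible network to the coefficients of an image in an orthonormal basis or a redundant tight frame. We compare the two choices at unrestricted depth, measuring stability by the product $\kappa$ of the Lipschitz constants of the downscaling and upscaling operators. In mean squared error, redundancy gains very little. For large $n$, any distribution on $[0,1]^n$, and low-resolution dimension $d\le n/2$, an invertible residual network on any orthonormal basis matches every Lipschitz autoencoder, and hence every Lipschitz redundant flow. The error grows by a factor $1+\eta$ plus $e^{-cn}\log(\kappa/\eta)$, and $\kappa$ grows by a factor $C/\eta$, where $c$ and $C$ are absolute constants. In uniform error, redundancy can gain a power. When $n/d\ge4$ is an even integer, there are data sets that a tight frame with at least $n+d$ elements reconstructs exactly with stability $\kappa$, while every orthonormal basis needs stability at least of order $\kappa^{n/(n-2d)}$ to reach an error of order $\kappa^{-2}$. These examples also show that the exponentially small term cannot be removed.
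\end{abstract}

\section{Introduction}
High-resolution (HR) images are routinely stored and sent as low-resolution (LR) previews, from which the receiver has to restore the original. Invertible networks are among the most successful tools for this task~\cite{irn,hcflow}, and they usually act on the coefficients of an orthonormal wavelet basis. In LR2Flow, Bao, Pang, Shen, Zheng, and Zou~\cite{lr2flow} replace the basis by a redundant tight frame and report a gain of almost $2$\,dB for $\times2$ rescaling. Their error analysis treats a single invertible block and leaves deep networks open. This suggests a basic question: \emph{How much can a redundant frame gain over an orthonormal basis when the network may be arbitrarily deep?}

Let $\x\in\R^n$ be an HR image, let $d<n$ be the LR dimension, and let $\W\in\R^{N\times n}$ satisfy $\W^\top\W=\bm I$. An invertible map $\F:\R^N\to\R^N$ defines the downscaling and upscaling operators
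\begin{equation}\label{eq:model}
\varphi_\F(\x)=[\F(\W\x)]_{1:d},\qquad \psi_\F(\y)=\W^\top\F^{-1}(\y,\zero).
\end{equation}
This is the model of~\cite{lr2flow} with the latent variable set to zero, as is done there at inference. The comparison needs a constraint, because a space-filling upscaling operator can read any amount of information from the low-order digits of $\y$. As in stable nonlinear approximation~\cite{cdpw}, we bound the Lipschitz constants. We call $\Lip(\varphi)\Lip(\psi)$ the \emph{stability} of a pair $(\varphi,\psi)$.

When $N\ge n+d$, the model~\eqref{eq:model} represents every Lipschitz pair. When $N=n$, it is severely restricted: $\varphi_\F\circ\psi_\F$ is the identity, and every level set of $\varphi_\F$ is an unknotted copy of $\R^{n-d}$. We show that the cost of this restriction depends on how the error is measured.
\begin{itemize}
\item \emph{Mean squared error.} For large $n$, $d\le n/2$, and every distribution on $[0,1]^n$, an orthonormal basis reproduces both the LR images and the accuracy of any Lipschitz pair. It loses a constant factor in stability, a factor $1+\eta$ in error, and an additive term that is exponentially small in $n$ for fixed stability (Theorem~\ref{thm:main}). The constant depends only on $\eta$.
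\item \emph{Uniform error.} When $n/d\ge4$ is an even integer, an orthonormal basis can require stability of order $\kappa^{n/(n-2d)}$ for near-exact reconstruction where a tight frame with $N\ge n+d$ requires $\kappa$ (Theorem~\ref{thm:gap}). For $\times2$ rescaling of two-dimensional images, $n=4d$ and the gap is quadratic. This lower bound holds for every invertible architecture.
\end{itemize}
The main step is a construction of $d$ \emph{virtual} redundant coordinates inside $\R^n$, with Lipschitz bounds independent of both the dimension and the accuracy.

\textbf{Notations.} Vectors and matrices are written in bold, $\x_{1:d}$ consists of the first $d$ entries of $\x$, and $\|\cdot\|$ is the Euclidean or operator norm. For a wide matrix, $\smin(\bm A)=\min_{\|\e\|=1}\|\bm A^\top\e\|$. We write $a_+=\max\{a,0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line; further dependence is shown by a subscript.

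\section{Related Work}
Earlier results on the expressivity of invertible networks form three groups.

(i) \emph{Added coordinates.} Extra dimensions turn arbitrary maps into parts of invertible ones. This device goes back to Klee~\cite{klee}. It underlies augmented neural ODEs and padded residual networks~\cite{dupont,zhang}, as well as outer bi-Lipschitz extension~\cite{mmmr}. Proposition~\ref{prop:frame} is an instance of it and is not new.

(ii) \emph{Topological obstructions.} Without added coordinates, knots obstruct manifold learning~\cite{puthawala} and links obstruct classification~\cite{renlim}. These results are qualitative. Our lower bound uses the fact, also used in~\cite{renlim}, that linked spheres have intersecting projections. Our data sets have too small a dimension to contain such spheres, and the obstruction instead appears as a growth exponent. Medina and Lam~\cite{medina} prove sharp bounds for a different autoencoder, which applies one forward map twice.

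(iii) \emph{Approximation off small sets.} Diffeomorphisms approximate general maps in $L^p$~\cite{bg}, coupling flows approximate diffeomorphisms~\cite{teshima}, and data manifolds can be autoencoded off a set of small measure~\cite{ks}. These theorems do not keep Lipschitz constants bounded as the accuracy improves, and conditioning is a known difficulty for flows~\cite{kmr}. Nguyen, Ardizzone, and K\"othe~\cite{nak} observed experimentally that invertible networks compete with unconstrained autoencoders. We know of no earlier theorem comparing the two with a dimension-free loss of stability.

Our proof borrows several classical ideas: the stacking in the baker's map, randomly shifted partitions, Moser's path method~\cite{moser}, and Kashin's subspaces~\cite{kashin}, used as codes over the reals in the spirit of~\cite{ct}. Repairing a few failures at every stage, before they accumulate, is the principle of fault-tolerant computation~\cite{vn}.

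\section{The Deep Rescaling Model}
We first fix the hypothesis space and then state the error bounds.

\subsection{The Hypothesis Space}
An invertible residual block (iResBlock)~\cite{iresnet} is a map $\bc\mapsto\bc+\phi(\bc)$ with $\Lip(\phi)\le L<1$. As in~\cite{lr2flow}, $\phi$ is otherwise arbitrary. We take $L=1/2$; another value only changes the constants in the depth bounds. Let $\Theta$ be the set of finite compositions of iResBlocks, and call the number of blocks the \emph{depth}. For a data distribution $q$ and $\kappa\ge1$, define
\begin{align*}
e^*_{\W}(q,\kappa)&=\inf\big\{\E_q\|\x-\psi_\F(\varphi_\F(\x))\|^2:\ \F\in\Theta,\ \Lip(\varphi_\F)\Lip(\psi_\F)\le\kappa\big\},\\
e^*_{\rm AE}(q,\kappa)&=\inf\big\{\E_q\|\x-\psi(\varphi(\x))\|^2:\ \Lip(\varphi)\Lip(\psi)\le\kappa\big\}.
\end{align*}
The second infimum is over all Lipschitz maps $\varphi:\R^n\to\R^d$ and $\psi:\R^d\to\R^n$. Thus $e^*_{\rm AE}$ is a lower bound for every frame and every architecture.

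\subsection{Reconstruction Error Analysis}

{\bf Case I: redundant tight frames.} With $d$ spare coefficients, invertibility is no restriction.

\begin{proposition}\label{prop:frame}
If $N\ge n+d$, every Lipschitz pair $(\varphi,\psi)$ equals $(\varphi_\F,\psi_\F)$ for some $\F\in\Theta$ that consists of a rotation and two additive coupling layers. Hence $e^*_{\W}=e^*_{\rm AE}$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. Both single-level frames of~\cite{lr2flow} qualify: $(N,d)=(3n/2,n/2)$ in one dimension and $(9n/4,n/4)$ in two.

{\bf Case II: orthonormal bases, mean squared error.} Our main result needs no spare coefficients.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c,n_0>0$ with the following property. Let $n\ge n_0$, $1\le d\le n/2$, and $\W^\top\W=\bm I$, where $N=n$ is allowed. Let $q$ be a distribution on $[0,1]^n$, and let $\kappa\ge1$ and $\eta,\delta\in(0,1/2]$. For every pair with $\Lip(\varphi)\le1$ and $\Lip(\psi)\le\kappa$, there is $\F\in\Theta$ of depth at most $(n\kappa/(\eta\delta))^C$ such that
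\[
\Lip(\varphi_\F)\le C/\eta,\qquad \Lip(\psi_\F)\le C\kappa,
\]
and
\begin{equation}\label{eq:pointwise}
\|\varphi_\F(\x)-\varphi(\x)\|\le\delta,\qquad
\|\x-\psi_\F(\varphi_\F(\x))\|\le(1+\eta)\|\x-\psi(\varphi(\x))\|+\delta
\end{equation}
for all $\x$ outside a set of $q$-measure at most $e^{-cn}\log(\kappa/(\eta\delta))$. Moreover,
\begin{equation}\label{eq:main}
e^*_{\W}(q,C\kappa/\eta)\le(1+\eta)\,e^*_{\rm AE}(q,\kappa)+e^{-cn}\log(\kappa/\eta).
\end{equation}
\end{theorem}

Call $f:\R^n\to\R^d$ \emph{realizable} with depth $M$ if $f=[\F]_{1:d}$ for a composition $\F$ of at most $M$ iResBlocks on $\R^n$. The spare coefficients in Case I vanish on the data, and the upscaling operator may assign them any value. The next proposition provides a realizable map $V$ that behaves in the same way on almost all of a cube.

\begin{proposition}[virtual redundancy]\label{prop:virtual}
There are absolute constants $C,c,n_0>0$ such that, for $n\ge n_0$, $1\le d\le n/2$, and $\delta\in(0,1/2]$, there exist a smooth map $V:\R^n\to\R^d$, a map $S:[0,2]^n\times\R^d\to\R^n$, and a closed set $\X\subset[0,2]^n$ with these properties.
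\begin{enumerate}
\item[(i)] $V$ and $S$ are $C$-Lipschitz, $\smin(DV)\ge c$ everywhere, and $V(S(\x,\vv))=\vv$ for all $\x,\vv$.
\item[(ii)] $V$ is realizable with depth $(n/\delta)^C$, and $\|D^2V\|\le(n/\delta)^C$.
\item[(iii)] $\|V(\x)\|$ and $\|S(\x,\zero)-\x\|$ are at most $\delta$ on $\X$, and at most $C\sqrt n$ on $[0,2]^n$.
\item[(iv)] If $\x\in[0,1]^n$ and $\ba$ is uniform on $[0,1]^n$, then $\Pr(\x+\ba\notin\X)\le e^{-cn}\log(1/\delta)$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:main} derives Theorem~\ref{thm:main} by using $\varphi+\Lambda V$, with a large constant $\Lambda$, as the downscaling operator. The added term is negligible on the data, but its derivative dominates that of $\varphi$ and makes the sum realizable.

Proposition~\ref{prop:virtual} is proved in Appendix~\ref{app:virtual}. On each block of three pixels, repeated stacking of subcubes drives two coordinates toward zero while keeping their derivative nondegenerate. A block fails when it falls between subcubes, and after many scales almost every block would fail. We therefore restart failed blocks at finer scales. The restarts are switched off on the exponentially rare images for which many blocks fail at once. A Kashin subspace lets the working blocks make up for the others.

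{\bf Case III: orthonormal bases, uniform error.} On the exceptional images, redundancy can matter greatly.

\begin{theorem}\label{thm:gap}
Let $n=2td$ with an integer $t\ge2$. There are $C_t,c_t>0$, independent of $d$, such that for every $\kappa\ge C_t$ there are a compact set $\K\subset[0,1]^n$ and a distribution $q$ on $\K$ with these properties.
\begin{enumerate}
\item[(i)] For every tight frame with $N\ge n+d$, some $\F\in\Theta$ of stability at most $\kappa$ reconstructs every point of $\K$ exactly.
\item[(ii)] Let $N=n$, let $\F$ be any homeomorphism of $\R^n$, and let $\psi:\R^d\to\R^n$. If $\varphi_\F$ and $\psi$ are Lipschitz and $\Lip(\varphi_\F)\Lip(\psi)\le c_t\,\kappa^{n/(n-2d)}$, then
\[
\max_{\x\in\K}\|\x-\psi(\varphi_\F(\x))\|\ge c_t\kappa^{-2},\qquad
\E_q\|\x-\psi(\varphi_\F(\x))\|^2\ge\kappa^{-C_td}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Since $\psi$ is arbitrary, part (ii) also covers upscaling operators that average over a latent prior.

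\begin{remark}
The exponential term in~\eqref{eq:main} cannot be improved beyond the constant in the exponent. Take $n=4d$, any fixed factor $\lambda\ge1$, and $\kappa=C\lambda$. Theorem~\ref{thm:gap} gives $q$ with $e^*_{\rm AE}(q,\kappa)=0$ and $e^*_{\W}(q,\lambda\kappa)\ge e^{-C_\lambda n}$ for every orthonormal $\W$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} concerns expressivity. Its constants are large, and its residual functions are not convolutional. It controls the two operators in~\eqref{eq:model}, but gives no comparable bound on the conditioning of $\F$ in the discarded latent directions.
\end{remark}

\section{Applications}

\subsection*{Image rescaling}
An LR image should also resemble a reference such as the bicubic downsampling of $\x$. By~\eqref{eq:pointwise}, outside the exceptional set, removing redundancy changes the distance to any reference by at most $\delta$.

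Now take distributions $q_n$ on $[0,1]^n$, dimensions $d_n\le n/2$, and orthonormal bases $\W_n$. Let $D_{\rm orth}(\kappa)=\limsup_n e^*_{\W_n}(q_n,\kappa)/n$ be the limiting error per pixel. Define $D_{\rm frame}$ likewise for tight frames with $N\ge n+d_n$. Then
\[
D_{\rm frame}(\kappa)\le D_{\rm orth}(\kappa),\qquad
D_{\rm orth}(C\kappa/\eta)\le(1+\eta)D_{\rm frame}(\kappa).
\]
In particular, one curve is $O(\kappa^{-\alpha})$ if and only if the other is.

\subsection*{Image compression}
Suppose that a codec changes the LR image by at most $\Delta$. The pair in Theorem~\ref{thm:main} then guarantees an error of at most $\|\x-\psi(\varphi(\x))\|+\kappa\Delta$. Outside the exceptional set, its orthonormal replacement guarantees $(1+\eta)\|\x-\psi(\varphi(\x))\|+\delta+C\kappa\Delta$.

\section{Conclusion}
For deep invertible rescaling of large images, redundancy is worth at most a constant factor in stability under mean squared error, up to the error terms in~\eqref{eq:main}. Under uniform error it can be worth a power. Several questions remain open: whether the constant factor can tend to one, whether the exponent in Theorem~\ref{thm:gap} is optimal, and how the comparison changes for shallow convolutional networks.

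\appendix

\section{Proofs of Proposition~\ref{prop:frame} and Theorem~\ref{thm:main}}\label{app:main}

Rotations and translations have depth at most $C$. Multiplying a group of coordinates by $a>0$ has depth at most $C(1+|\log a|)$. An additive coupling $(\y,\z)\mapsto(\y,\z+g(\y))$ becomes a single block after conjugation by a dilation of $\z$, so it has depth at most $C\log(2+\Lip(g))$.

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
After a rotation, $\W\x=(\zero,\x,\zero)\in\R^d\times\R^n\times\R^{N-n-d}$. Put $\F(\w,\x,\z)=(\y,\x-\psi(\y),\z)$ with $\y=\w+\varphi(\x)$. Then $\varphi_\F=\varphi$. Also $\F^{-1}(\y,\zero,\zero)=(\y-\varphi(\psi(\y)),\psi(\y),\zero)$, so $\psi_\F=\psi$.
\end{proof}

The following lemma is Moser's path method~\cite{moser}.

\begin{lemma}\label{lem:moser}
Let $f_t:\R^n\to\R^d$, $t\in[0,1]$, be a smooth family, and let $K\ge2$. Suppose that $\smin(Df_t)\ge1/K$, and that $Df_t$, $D^2f_t$, $\partial_tf_t$, and $D\partial_tf_t$ are bounded by $K$. If $f_0$ is realizable with depth $M$, then $f_1$ is realizable with depth $M+K^C$.
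\end{lemma}

\begin{proof}
The vector field $-Df_t^\top(Df_tDf_t^\top)^{-1}\partial_tf_t$ is bounded and $K^C$-Lipschitz. Its flow $G_t$ satisfies $f_t\circ G_t=f_0$, so $f_1=f_0\circ G_1^{-1}$. By Gr\"onwall's inequality, the backward flow over a time interval of length $K^{-C}$ is an iResBlock.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Composing $\psi$ with the projection onto $[0,1]^n$ increases neither its Lipschitz constant nor any error. So assume that $\psi$ takes values in the cube. Let $\delta'=c\eta\delta/\kappa$ with $c$ small. Precompose $\varphi$ with the same projection and smooth it by a Gaussian. This gives a $1$-Lipschitz map $\varphi_0$ with $\|\varphi_0-\varphi\|\le\delta'$ on the cube, oscillation at most $\sqrt n$, and $\|D^2\varphi_0\|\le\sqrt n/\delta'$.

Apply Proposition~\ref{prop:virtual} with $\delta'$. By (iv) and Fubini's theorem, there is $\ba\in[0,1]^n$ such that
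\begin{equation}\label{eq:good}
\x+\ba\in\X\quad\text{and}\quad\psi(\varphi(\x))+\ba\in\X
\end{equation}
outside a set of $q$-measure at most $2e^{-cn}\log(1/\delta')$. This has the stated form after decreasing $c$. Replace $V(\x)$ by $V(\x+\ba)$ and $S(\x,\vv)$ by $S(\x+\ba,\vv)-\ba$. Let $C_1\ge1$ bound $\Lip(V)$, $\Lip(S)$, and $1/\smin(DV)$, and put $\Lambda=4C_1/\eta$.

\emph{The operators.} Define
\[
\tilde\varphi=\varphi_0+\Lambda V,\qquad \tilde\psi(\y)=S(\psi(\y),\vv(\y)),
\]
where $\vv(\y)$ is the fixed point of $\vv\mapsto\big(\y-\varphi_0(S(\psi(\y),\vv))\big)/\Lambda$. This map contracts by a factor $1/4$, so
\begin{equation}\label{eq:fixed}
\|\vv(\y)\|\le\frac2\Lambda\|\y-\varphi_0(S(\psi(\y),\zero))\|,\qquad
\Lip(\vv)\le\frac2\Lambda(1+C_1\kappa).
\end{equation}
Hence $\Lip(\tilde\varphi)\le C/\eta$ and $\Lip(\tilde\psi)\le C\kappa$. Since $V(S(\cdot,\vv))=\vv$, we also have $\tilde\varphi(\tilde\psi(\y))=\y$ for every $\y$.

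\emph{The network.} Apply Lemma~\ref{lem:moser} to $V+t(\varphi_0-\varphi_0(\zero))/\Lambda$, whose derivative has $\smin\ge1/(2C_1)$. After a dilation and a translation, we obtain a composition $\F_1$ of iResBlocks on $\R^n$ with $[\F_1]_{1:d}=\tilde\varphi$. Thus $\F_1(\tilde\psi(\y))=(\y,g(\y))$ for a Lipschitz map $g$. Let $\F_2$ be $\F_1$ followed by $(\y,\z)\mapsto(\y,\z-g(\y))$. Then $\F_2^{-1}(\y,\zero)=\tilde\psi(\y)$. The depth is polynomial as claimed, because $\log\Lip(\F_1)$ is at most the depth of $\F_1$.

Choose an orthogonal matrix $\bm O$ with $\bm O\W\x=(\x,\zero)$. Let $\bm J$ multiply the last coordinate of $\R^N$ by $\det\bm O$. Then
\[
\F=\big(\bm J\circ(\F_2\times\mathrm{Id})\circ\bm J\big)\circ(\bm J\bm O)
\]
belongs to $\Theta$, and $(\varphi_\F,\psi_\F)=(\tilde\varphi,\tilde\psi)$.

\emph{The errors.} Suppose that~\eqref{eq:good} holds. Put $\y=\varphi(\x)$ and $\x^0=S(\psi(\y),\zero)$. By (iii), $\|\tilde\varphi(\x)-\y\|\le(1+\Lambda)\delta'$ and $\|\x^0-\psi(\y)\|\le\delta'$. By~\eqref{eq:fixed},
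\[
\|\tilde\psi(\y)-\x^0\|\le C_1\|\vv(\y)\|\le\tfrac\eta2\big(\|\x-\x^0\|+\delta'\big).
\]
Therefore $\|\x-\tilde\psi(\tilde\varphi(\x))\|\le(1+\eta)\|\x-\psi(\y)\|+C\kappa\delta'/\eta$, which proves~\eqref{eq:pointwise}.

For an arbitrary $\x\in[0,1]^n$, \eqref{eq:fixed} and (iii) give $\|\vv(\tilde\varphi(\x))\|\le2\|V(\x)\|+C\sqrt n\le C\sqrt n$. So the reconstruction error is at most $C\sqrt n$ on the whole cube.

Finally, any pair admissible for $e^*_{\rm AE}(q,\kappa)$ can be normalized to $\Lip(\varphi)\le1$ and $\Lip(\psi)\le\kappa$ by rescaling the LR image. Apply the first part with $\eta/4$ and $\delta=\eta e^{-n}$. Use $(a+b)^2\le(1+\eta/4)a^2+(1+4/\eta)b^2$ and $(1+\eta/4)^3\le1+\eta$. The exceptional set contributes at most $Cn^2e^{-cn}\log(\kappa/\eta)$. Decreasing $c$ gives~\eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:virtual}}\label{app:virtual}

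We begin with the stacking map. Let $P:\R^3\to\R^2$ keep the first two coordinates. For $\varepsilon\in(0,1/50]$, put $\rho=(1-\varepsilon)/2$. The \emph{children} of an open interval $I$ are the two open intervals of length $\rho|I|$ concentric with its halves. Taking products defines the eight children of a cube.

\begin{lemma}\label{lem:stack}
There is a diffeomorphism $H$ of $\R^3$, isotopic to the identity with compact support in $(-1,1)^3$, such that $PH(\x)=P(\x-\bc)$ near the closure of the child of $(-1,1)^3$ with center $\bc$, for each of the eight children. Moreover, $\smin(D(PH))\ge c_0$ everywhere, with $c_0>0$ independent of $\varepsilon$.
\end{lemma}

\begin{proof}
The eight closed balls of radius $0.45$ about the centers $\bc\in\{\pm\frac12\}^3$ are disjoint. Map them onto disjoint subsets of $(-1,1)^3$ by $\bc+\bm\xi\mapsto(2P\bm\xi,\,z_{\bc}+\xi_3/100)$, where the $z_{\bc}$ are $0.1,\dots,0.8$. By the disc theorem~\cite[Chapter 8]{hirsch}, two finite families of disjoint, orientation-preserving smooth embeddings of closed balls in a connected $3$-manifold differ by a compactly supported isotopy. Hence these maps extend to a diffeomorphism $H_0$ of the required isotopy type, independent of $\varepsilon$.

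Choose an even integer $p$ and a number $a$ with $3^{1/p}\rho<a<1/2$. Choose a smooth $g$ with $g'\ge1/2$, $g(t)=t/2$ for $t\le a$, and $g(t)=t$ near $[1/2,\infty)$. On each octant, let $H_1(\bc+\bm\xi)=\bc+g(\|\bm\xi\|_p)\bm\xi/\|\bm\xi\|_p$, and extend by the identity. Near the closed child, $H_1(\bc+\bm\xi)=\bc+\bm\xi/2$. Since $g^{-1}$ is $2$-Lipschitz, $\Lip(H_1^{-1})\le C$. Take $H=H_0\circ H_1$.
\end{proof}

Let $h$ be a large integer, $\mu=8\cdot2^{-h}$, and $\varepsilon=2^{-h}/h$. In this appendix, $C$ and $c$ do not depend on $\mu$. We choose $\mu$ as a sufficiently small absolute constant, and then $n_0$ sufficiently large.

Write $\x=(\uu,\f,\x_{\rm rest})$. The \emph{main} group $\uu$ consists of $B=\lfloor0.3n\rfloor$ blocks of three pixels, and the \emph{flag} group $\f$ consists of $\lfloor0.03n\rfloor$ such blocks. The remaining pixels are ignored by $V$ and copied by $S$.

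Put $D=2B$, so that $d\le0.9D$. Kashin's theorem~\cite{kashin} gives a $d$-dimensional subspace $E\subset\R^D$ on which $\|\e\|_1\ge c\sqrt D\|\e\|$. By the Cauchy--Schwarz inequality, there is an absolute $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:kashin}
\text{deleting at most $\gamma D$ entries of $\e\in E$ leaves a vector of norm at least $\gamma\|\e\|$.}
\end{equation}
We identify $E$ with $\R^d$ and write $\Pi$ for the orthogonal projection onto $E$.

\medskip\noindent\textbf{Step 1: intervals and typical images.}
Let $\ell_j=2\rho^j$ for $j\in\mathbb Z$, and $\I_0=\{(0,2)\}$. For $j\ge1$, the family $\I_j$ consists of the children of the members of $\I_{j-1}$. When $h$ divides $j$, we also add as many disjoint open intervals of length $\ell_j$ as fit into each component of $[0,2]\setminus\bigcup\I_{j-h}$.

There are at most $2/\ell_{j-h}+1$ such components, so a refill leaves at most $4\cdot2^{-h}$ of their total length uncovered. Each passage to children loses length at most $2\varepsilon$. Hence every $\I_j$ covers $[0,2]$ up to length $4\cdot2^{-h}+4h\varepsilon=\mu$. Intervals added at step $j$ avoid all members of $\I_{j-h},\dots,\I_{j-1}$. Therefore
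\begin{equation}\label{eq:nested}
\text{for $0\le i\le j\le i+h$, a member of $\I_j$ that meets a member of $\I_i$ descends from it.}
\end{equation}

For $j\ge0$, let $\Delta_j(t)=\dist(t,\R\setminus\bigcup\I_j)/\ell_j$. Mollifying $\Delta_j+3\mu/2$ gives a smooth $\ell_j^{-1}$-Lipschitz function between $\Delta_j+\mu$ and $\Delta_j+2\mu$. Let $\beta_j$ be its inverse square root, so that
\[
\beta_j\le\mu^{-1/2},\qquad |\beta_j'|\le\beta_j^3/\ell_j.
\]
For a group of blocks $\uu$, main or flag, let $b_j(\uu)$ be the average of $\beta_j$ over its coordinates. By Markov's inequality,
\begin{equation}\label{eq:markov}
\text{the fraction of coordinates of $\uu$ with $\Delta_j\le2\mu$ is at most $2\sqrt\mu\,b_j(\uu)$.}
\end{equation}
Let $T$ be the least integer with $r_0:=\ell_{T-5}\le\delta/n$, and define
\[
R(\uu)=100\max_{0\le j\le T}\ell_j\big(b_j(\uu)/5-1\big)_+,\qquad
\X=\{\x\in[0,2]^n:R(\uu)=R(\f)=0\}.
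\]
The function $R$ is bounded by $C_\mu$ and is $C_\mu/\sqrt n$-Lipschitz.

If $t$ is uniform on a unit subinterval of $[0,2]$, then $\Pr(\Delta_j(t)\le s)\le\mu+4s$. Thus $\Pr(\Delta_j(t)+\mu\le s)\le4s$, and $\E\beta_j(t)\le\int_0^\infty\min\{1,4y^{-2}\}\,dy=4$. For $\x+\ba$ as in (iv), Hoeffding's inequality gives $\Pr(b_j>5)\le e^{-c\mu n}$ for each group and each $j$. Since $T\le C\log(n/\delta)$, a union bound proves (iv).

\medskip\noindent\textbf{Step 2: maps on one block.}
A cube of generation $j$ is a product of three members of $\I_j$. For such a cube $Q$ with center $\bc_Q$, define $g_Q:\R^3\to\R^2$ by downward induction. If $j=T$, let $g_Q(\x)=P(\x-\bc_Q)$. If $j<T$, let $g_Q=g_{Q'}$ on each child $Q'$, and let $g_Q(\x)=\frac{\ell_j}2PH(2(\x-\bc_Q)/\ell_j)$ elsewhere. By Lemma~\ref{lem:stack}, $g_Q$ is smooth and equals $P(\x-\bc_Q)$ outside a compact subset of $Q$. Its derivative at each point is a value of $D(PH)$. So $\smin(Dg_Q)\ge c_0$ and $\Lip(g_Q)\le C_\mu$, regardless of $T$.

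Let $U_0=g_{(0,2)^3}$. For $1\le j\le T$, define $U_j=\sum_Q\zeta_Qg_Q$ on $[0,2]^3$, where $Q$ runs over the cubes of generation $j$. Here $\zeta_Q$ is a rescaled copy of a fixed bump function with values in $[0,1]$. It has compact support in $Q$ and equals $1$ where all three coordinates have $\Delta_j\ge\mu$. Outside $[0,2]^3$, let all $U_j$ with $j\ge1$ equal one fixed smooth map that vanishes near $[0,2]^3$ and agrees with $U_0$ outside $(-1,3)^3$. Using~\eqref{eq:nested}, we have:
\begin{enumerate}
\item[(U1)] $\Lip(U_j)\le C_\mu$, $\|U_j\|\le\ell_j$ on $[0,2]^3$, and $\|U_{j+1}-U_j\|\le C\ell_j$ on $\R^3$.
\item[(U2)] $\smin(DU_0)\ge c_0$ everywhere, and $\smin(DU_j)\ge c_0$ where all coordinates have $\Delta_j>\mu$. Where they all have $\Delta_j,\Delta_{j+1}>\mu$, we have $U_{j+1}=U_j$.
\end{enumerate}

We also need points at which the values of these maps can be prescribed. Let $Q$ have generation $j$ with $0\le j\le T-2$. Take the grandchild of $Q$ given in each coordinate by the right child of the left child. The \emph{anchor} $\p$ of $Q$ is the center of the bottom face of this grandchild, with the third coordinate taken as vertical.
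\begin{enumerate}
\item[(U3)] For $\w\in\R^2$ with $\|\w\|_\infty\le\ell_{j+2}/2$, the point $\p+(\w,0)$ lies in $Q$. All its coordinates have $\Delta_j\ge1/4$, and its third coordinate has $\Delta_{j+2}=0$. If $(j-2)_+\le i\le j$ and $Q$ meets a cube of generation $i$, then $U_i(\p+(\w,0))=\w$.
\end{enumerate}
Indeed, that cube is $Q$ or an ancestor of $Q$, its bump function equals $1$ at the point, and the point lies on the boundary of the grandchild. For $j<0$, we define the anchor to be $\p=(1,1,0)$. Then $U_0(\p+(\w,0))=\w$ for all $\w\in\R^2$, and the third coordinate has $\Delta_0=0$.

\medskip\noindent\textbf{Step 3: the map $V$.}
Let $A\ge5$ be the absolute constant in~\eqref{eq:claimA} below, which does not depend on $\mu$. Fix smooth monotone functions $\theta$ and $\chi$ such that $\theta=0$ on $[0,1]$, $\theta=2$ on $[2,\infty)$, $\chi=1$ on $[0,1]$, and $\chi=0$ on $[5/4,\infty)$. By mollification, choose a smooth $C_\mu/\sqrt n$-Lipschitz function $\hat R$ of the flags with $R+r_0\le\hat R\le R+2r_0$. Applying $U_j$ blockwise, define
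\begin{align}
\tau_j(\x)&=\frac{\hat R(\f)}{\ell_j}+\sum_{i=0}^{j+1}2^{(j-i)/2}\,\theta\big(b_i(\uu)/A\big),\qquad 0\le j<T,\notag\\
V(\x)&=\Pi\Big[U_0(\uu)+\sum_{j=0}^{T-1}\chi(\tau_j(\x))\big(U_{j+1}(\uu)-U_j(\uu)\big)\Big].\label{eq:V}
\end{align}
We have $\tau_{j+1}\ge\sqrt2\,\tau_j$ and $\tau_{T-1}>1$. Fix $\x\in\R^n$, and let $j$ be the least index with $\tau_j(\x)\ge1$. Near $\x$,
\begin{equation}\label{eq:local}
V=\Pi\big[U_j+\chi(\tau_j)(U_{j+1}-U_j)\big].
\end{equation}
For a main coordinate $t$, the bound $\ell_j/\ell_i\le C2^{-(j-i)}$ for $i\le j+1$ gives
\begin{equation}\label{eq:grad}
|\partial_t\tau_j|\le\frac C{B\ell_j}\sum_{i=0}^{j+1}2^{-(j-i)/2}\beta_i(t)^3
\le\frac C{B\ell_j}\Big(\sum_{i=0}^{j+1}2^{-(j-i)/6}\beta_i(t)\Big)^3.
\end{equation}
Including the flags, $\|\nabla\tau_j\|\le C_\mu/(\ell_j\sqrt n)$. Together with (U1) and~\eqref{eq:local}, this gives $\Lip(V)\le C_\mu$.

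We claim that $\smin(DV(\x))\ge c_0\gamma/2$. Let $\e\in E$ be a unit vector.

First suppose that $\tau_j(\x)>5/4$, so that $V=\Pi U_j$ near $\x$. If $j=0$, the claim follows from (U2). If $j\ge1$, then $\tau_{j-1}<1$ implies $b_j\le2A$. By~\eqref{eq:markov}, (U2) applies to all but $C\sqrt\mu B\le\gamma B$ blocks, and~\eqref{eq:kashin} gives $\|DV^\top\e\|\ge c_0\gamma$.

Now suppose that $\tau_j(\x)\le5/4$. Then $b_i\le2A$ for all $i\le j+1$. Call a block \emph{regular} if all its coordinates have $\Delta_j,\Delta_{j+1}>\mu$. By~\eqref{eq:markov}, at most $C\sqrt\mu B\le\gamma B/2$ blocks are irregular. Since $U_{j+1}=U_j$ near each regular block,
\[
\|U_{j+1}(\uu)-U_j(\uu)\|\le C\mu^{1/4}\ell_j\sqrt B.
\]
The last sum in~\eqref{eq:grad} has average at most $C$ over the main coordinates. Hence it is at most $C/\gamma$ outside $\gamma B/2$ blocks. Discard these blocks and the irregular ones. On the remaining blocks, $\nabla\tau_j$ has norm at most $C\gamma^{-3}/(\ell_j\sqrt B)$, and the component of $DV^\top\e$ in block $k$ is
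\[
DU_j(\uu_k)^\top\e_k+\chi'(\tau_j)\,\big\langle\e,\,U_{j+1}(\uu)-U_j(\uu)\big\rangle\,\nabla_{\uu_k}\tau_j .
\]
By (U2) and~\eqref{eq:kashin}, $\|DV^\top\e\|\ge c_0\gamma-C\gamma^{-3}\mu^{1/4}\ge c_0\gamma/2$ for small $\mu$. This proves the claim.

To prove (ii), note that $U_0=P(G-(1,1,1))$, where $G$ is a composition of $T$ maps, each made of rescaled copies of $H$ on disjoint cubes. Subdividing its isotopy writes $H$ as a composition of $C_\mu$ iResBlocks supported in its cube. Rescaled copies of such a block, on disjoint cubes and in different pixel blocks, form a single iResBlock. So $\Pi U_0$ is realizable with depth $C_\mu T$.

Now replace $\hat R$ by $\hat R+3(1-t)$ in the definition of $\tau_j$. This gives a smooth family from $\Pi U_0$ at $t=0$ to $V$ at $t=1$. The lower bound on $\smin$ holds throughout, with the same proof. All ingredients are rescaled or mollified at scales at least $(\delta/n)^C$. Hence the derivatives required in Lemma~\ref{lem:moser} are at most $(n/\delta)^C$, and (ii) follows.

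By~\eqref{eq:local} and (U1), $\|V\|\le2\sqrt n$ on $[0,2]^n$. On $\X$, the $\theta$-terms vanish and $\hat R\le2r_0$. Thus $\ell_j\le2r_0$ in~\eqref{eq:local}, and $\|V\|\le2r_0\sqrt n\le\delta$. This proves (iii) for $V$.

\medskip\noindent\textbf{Step 4: rounding to anchors.}
Let $\uu=(\uu_k)_{0\le k<K}$ be either group, with blocks in $[0,2]^3$, and let $r\ge r_0$. Write
\[
r=2\rho^\lambda,\qquad j=\lfloor\lambda\rfloor,\qquad j_k=\lfloor\lambda+k/K\rfloor+2\in\{j+2,j+3\}.
\]
Then $\ell_{j+1}<r\le\ell_j$ and $j_k\le T-2$. The offsets $k/K$ make different blocks change generation at different values of $r$. Let $\omega_k$ be the minimum of $2$, of $\dist(\lambda+k/K,\mathbb Z)/\mu$, and of all numbers $\Delta_i(t)/\mu$ with $t$ a coordinate of $\uu_k$ and $(j_k-2)_+\le i\le j_k$. Put $m_k=(\omega_k-1)_+$.

When $\omega_k>0$, let $\p_k$ be the anchor of the cube of generation $j_k$ containing $\uu_k$, or $(1,1,0)$ if $j_k<0$. For $\e\in(\R^2)^K$, define
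\[
\Gamma(\uu,r,\e)_k=\uu_k+\min\{\omega_k,1\}(\p_k-\uu_k)+m_k\big([\e_k]_r,0\big),
\]
where $[\cdot]_r$ truncates each entry to $[-r/100,r/100]$. Since $\rho\ge0.49$, we have $r/100\le\ell_{j_k+2}/2$, as required in (U3).

Each block moves by at most $Cr$. The weight $\omega_k$ is continuous. Where it is positive, $j_k$ and $\p_k$ are locally constant, and $\omega_k$ is locally $C_\mu/r$-Lipschitz in $(\uu_k,r)$. Hence $\Gamma$ is $C_\mu$-Lipschitz in $(\uu,\sqrt n\,r,\e)$.

Assume now that $r\ge R(\uu)$. For $0\le i\le j+3$ we have $100\ell_i>r$, so $b_i(\uu)\le10$. By~\eqref{eq:markov} and the spacing of the offsets,
\begin{equation}\label{eq:few}
\text{at most $C\sqrt\mu K$ blocks have $\omega_k<2$.}
\end{equation}
We show that $\uu'=\Gamma(\uu,r,\e)$ satisfies, for every $\e$,
\begin{gather}
b_i(\uu')\le A\quad\text{for }0\le i\le j+2,\label{eq:claimA}\\
R(\uu')\ge\min\{r,200\}.\label{eq:claimB}
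\end{gather}

For~\eqref{eq:claimA}, consider a coordinate $t$ of a block with $\omega_k=2$, and its new value $t'$. Both lie in one interval $I\in\I_{j_k}$, and $t'$ is at distance at least $|I|/4$ from its endpoints. If $j_k-i\ge h$, then $|I|\le\mu\ell_i$, so $\Delta_i(t)\le\Delta_i(t')+\mu$. Otherwise, by~\eqref{eq:nested}, either $\Delta_i(t)=0$ or $I$ lies in a member of $\I_i$. In the latter case, $\Delta_i(t)\le\Delta_i(t')+|I|/\ell_i\le5\Delta_i(t')$. In all cases $\beta_i(t')\le\sqrt5\,\beta_i(t)$. By~\eqref{eq:few}, the other blocks contribute at most $C\sqrt\mu\cdot\mu^{-1/2}=C$ to $b_i(\uu')$. This proves~\eqref{eq:claimA} with an absolute $A$.

For~\eqref{eq:claimB}, note that at least half of the blocks have $\omega_k=2$. The new third coordinate of such a block has $\Delta_i=0$, where $i=j_k+2$ if $j_k\ge0$ and $i=0$ otherwise. This index takes at most two values. For one of them, $b_i(\uu')\ge(2\mu)^{-1/2}/12\ge10$. Hence $R(\uu')\ge100\ell_i\ge\min\{r,200\}$.

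\medskip\noindent\textbf{Step 5: the map $S$.}
Given $\x\in[0,2]^n$ and $\vv\in E$, we first round the flags to select a scale, and then round the main blocks at that scale. Put
\begin{gather*}
r_1=r_0+R(\uu)+R(\f)+\frac{\|\vv\|}{\mu\sqrt n},\qquad
\f'=\Gamma(\f,r_1,\zero),\qquad r=\max\{r_1,\hat R(\f')\},\\
X(\e)=\big(\Gamma(\uu,r,\e),\,\f',\,\x_{\rm rest}\big),\qquad \e\in E.
\end{gather*}
The numbers $r_1,r$ are $C_\mu/\sqrt n$-Lipschitz in $(\x,\vv)$. So $X(\e)$ is $C_\mu$-Lipschitz in $(\x,\vv,\e)$. Let $j,j_k,m_k$ be the quantities of Step 4 for $(\uu,r)$.

At $X(\e)$, the bracket in~\eqref{eq:V} is a convex combination of $U_{(j+1)_+}$ and $U_{(j+2)_+}$ whose weights do not depend on $\e$. There are two cases. If $r>\hat R(\f')$, then $\hat R(\f')\ge200$ by~\eqref{eq:claimB}; all cutoffs vanish, and $j+2<0$. If $r=\hat R(\f')$, then $\tau_i>2$ for $i\ge j+2$. For $i\le j+1$, \eqref{eq:claimA} gives $\tau_i=r/\ell_i$, which is at most $1$ when $i\le j$.

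By (U3) and its version for negative generations, a block with $m_k>0$ contributes exactly $m_k[\e_k]_r$ to the bracket. A block with $m_k=0$ lies in $[0,2]^3$, does not depend on $\e$, and contributes a vector of norm at most $r$. With~\eqref{eq:few}, we obtain
\[
V(X(\e))=V(X(\zero))+\Psi(\e),\qquad
\Psi(\e)=\Pi\big(m_k[\e_k]_r\big)_k,\qquad
\|V(X(\zero))\|\le C\mu^{1/4}r\sqrt n.
\]

Let $\mathcal B_r\subset E$ be the closed ball about $\zero$ of radius $r\sqrt{\gamma D}/200$. Each of its points has at most $\gamma D/4$ truncated entries. By~\eqref{eq:few}, at most $\gamma D/2$ entries have weight $m_k<1$. Truncation is monotone, so~\eqref{eq:kashin} yields
\begin{equation}\label{eq:mono}
\langle\Psi(\e)-\Psi(\e'),\,\e-\e'\rangle\ge\gamma^2\|\e-\e'\|^2\qquad(\e,\e'\in\mathcal B_r).
\end{equation}
Since $\|\vv\|\le\mu r\sqrt n$, the norm of $\vv-V(X(\zero))$ is less than $\gamma^2$ times the radius of $\mathcal B_r$ when $\mu$ is small. Thus $\langle V(X(\e))-\vv,\e\rangle>0$ on the boundary of $\mathcal B_r$. By Brouwer's theorem, $V(X(\e))=\vv$ has a solution in $\mathcal B_r$, and it is unique by~\eqref{eq:mono}. Define $S(\x,\vv)=X(\e)$ for this solution.

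To bound $\Lip(S)$, take a second input $(\bar\x,\bar\vv)$, with corresponding $\bar r,\bar X,\bar\e$. We may assume that $\bar r\le r$. Then $\bar\e\in\mathcal B_r$, and~\eqref{eq:mono} gives
\[
\gamma^2\|\e-\bar\e\|\le\|\vv-V(X(\bar\e))\|
\le\|\vv-\bar\vv\|+\|V(\bar X(\bar\e))-V(X(\bar\e))\|
\le C_\mu\|(\x,\vv)-(\bar\x,\bar\vv)\|.
\]
Hence $\Lip(S)\le C_\mu$, which completes (i).

Finally, let $\vv=\zero$. Then $\|S(\x,\zero)-\x\|\le Cr\sqrt n$ and $r\le C_\mu$. On $\X$, we have $r_1=r_0$ and $\|\f'-\f\|\le Cr_0\sqrt n$, so $r\le C_\mu r_0$. Thus $\|S(\x,\zero)-\x\|\le C_\mu\delta/\sqrt n\le\delta$. This completes (iii). Since $\mu$ is an absolute constant, the proposition is proved.\qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

In this appendix, $C$ and $c$ may depend on $t$. We construct $\K$ in a ball of radius $3$. A fixed dilation and a translation move it into $[0,1]^n$ without changing stability. Let $m=td$, let $r>0$ be small, and put $\Lambda=r^{-(t-1)}$. Let $\Omega\subset\R^d$ be the open ball of radius $2$ about $\zero$.

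\medskip\noindent\textbf{Step 1: two linked spheres.}
Write points of $\R^n=\R^d\times\R^{m-d+1}\times\R^{m-1}$ as $(\s,\uu,\w)$. Fix unit vectors $\uu_0,\w_0$ in the last two factors, and set
\[
\Sigma_1=\{(\s,\uu,\zero):\|\s\|+\|\uu\|=1\},\qquad
\Sigma_2=\{(\zero,(1+a)\uu_0,\w):a^2+\|\w\|^2=1/4\}.
\]
These are topological spheres of dimensions $m$ and $m-1$. The function $\|\s\|+\|\uu\|$ is $\sqrt2$-Lipschitz, so their distance exceeds $1/3$. The sphere $\Sigma_1$ bounds a convex $(m+1)$-dimensional disc, which $\Sigma_2$ crosses transversally at exactly one point. Hence their linking number is $\pm1$.

For $N=n$ and any homeomorphism $\F$, it follows that
\begin{equation}\label{eq:link}
\varphi_\F(\Sigma_1)\cap\varphi_\F(\Sigma_2)\ne\emptyset.
\end{equation}
Otherwise, $\F(\W\Sigma_1)$ could be translated arbitrarily far along the last axis, and then contracted to a point, without meeting $\F(\W\Sigma_2)$.

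\medskip\noindent\textbf{Step 2: the data set.}
Take a maximal $2r$-separated set in $\R^d$. On the ball of radius $r$ about each of its points $\p$, put
\[
f(\s)=\frac4r\min\{\|\s-\p\|,\ r-\|\s-\p\|\}\,\frac{\s-\p}{\|\s-\p\|},
\]
with $f(\p)=\zero$, and put $f=\zero$ elsewhere. Then $f$ is $4/r$-Lipschitz and maps every closed ball of radius $3r$ onto $\bar\Omega$. Define $\Phi:\R^d\to\R^m$ by iteration:
\[
\Phi(\s)=(\s,\Phi_1(\s)),\qquad \Phi_1(\s)=\big(f(\s),f^{\circ2}(\s),\dots,f^{\circ(t-1)}(\s)\big).
\]
This map is $C\Lambda$-Lipschitz. Let $(\ba_0,\dots,\ba_{t-1})$ lie in the unit ball of $\R^m$. Starting from $\s_{t-1}=\ba_{t-1}$, choose $\s_i$ within $3r$ of $\ba_i$ with $f(\s_i)=\s_{i+1}$. Then $\|\s_0\|\le1+3r$, and $\Phi(\s_0)$ is within $3r\sqrt t$ of the given point.

The map $\omega(\vv)=(\cos(\pi\|\vv\|),\,\sin(\pi\|\vv\|)\vv/\|\vv\|)$ is $\pi$-Lipschitz. It sends the unit ball of $\R^{m-d}$ onto the unit sphere of $\R^{m-d+1}$. Define
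\[
Y(\s)=\Big(\s,\ (1-\|\s\|)_+\,\omega(\Phi_1(\s)),\ \sin\big(\Lambda(\|\s\|-\tfrac32)_+\big)\w_0\Big),\qquad \K_1=Y(\bar\Omega).
\]
Then $\Lip(Y)\le C\Lambda$, and every point of $\Sigma_1$ is within $Cr$ of some $Y(\s)$ with $\|\s\|\le1+3r$. Also $\dist(\K_1,\Sigma_2)>1/3$, because $Y(\s)\in\Sigma_1$ whenever $\|\s\|\le1$.

Identify the affine span of $\Sigma_2$ isometrically with $\R^m$, with the center of $\Sigma_2$ as the origin. In this space, let $\K_2$ be the set of points of $\Phi(\bar\Omega)$ at distance at most $3r\sqrt t$ from $\Sigma_2$. Every point of $\Sigma_2$ is within $Cr$ of $\K_2$, and $\dist(\K_1,\K_2)\ge1/4$. Put $\K=\K_1\cup\K_2$.

Encode $Y(\s)\in\K_1$ by $\s$, and $\Phi(\s)\in\K_2$ by $\s+(5,0,\dots,0)$. This map is $C$-Lipschitz and has a $C\Lambda$-Lipschitz inverse. By Kirszbraun's theorem, both extend to the whole spaces with the same constants. The resulting pair has stability at most $C\Lambda$, and we choose $r$ so that this bound equals $\kappa$. Proposition~\ref{prop:frame} now gives (i).

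\medskip\noindent\textbf{Step 3: the uniform error.}
Write $\varphi=\varphi_\F$ and $K=\Lip(\varphi)\Lip(\psi)$. Let $\varepsilon=cr/\Lambda$, with $c$ so small that $\Lip(Y)\varepsilon\le r$ and $(1+\Lambda)\varepsilon\le1/2$. Note that $\varepsilon\ge c\kappa^{-2}$ after decreasing the latter $c$. Suppose that the reconstruction error is at most $\varepsilon$ on $\K$. We show that $K\ge c\Lambda/r$.

By~\eqref{eq:link}, there are $\s_*$ with $\|\s_*\|\le1+3r$ and $\x_2\in\K_2$ such that
\[
\|\varphi(Y(\s_*))-\varphi(\x_2)\|\le Cr\Lip(\varphi).
\]
Put $h=\varphi\circ Y$ and $g=[\psi]_{1:d}$. The map $g\circ h$ is within $\varepsilon$ of the identity on $\bar\Omega$, so $\deg(g\circ h,\Omega,\s_*)=1$. The product formula for the Brouwer degree~\cite[Theorem 5.1]{deimling} states that
\[
\deg(g\circ h,\Omega,\s_*)=\sum_O\deg(h,\Omega,O)\deg(g,O,\s_*),
\]
where $O$ runs over the bounded components of $\R^d\setminus h(\partial\Omega)$. Some term is nonzero. The corresponding $O$ lies in $h(\Omega)$ and contains a point $\y_0$ with $g(\y_0)=\s_*$. Write $\y_0=h(\s')$. Then $\|\s'-\s_*\|\le\varepsilon$, and hence $\|\y_0-\varphi(\x_2)\|\le Cr\Lip(\varphi)$.

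The point $\varphi(\x_2)$ is not in $h(\bar\Omega)$, since otherwise its image under $\psi$ would be within $\varepsilon$ of both $\K_1$ and $\K_2$. Follow the segment from $\y_0$ toward $\varphi(\x_2)$ until it first leaves $O$. This subsegment lies in $h(\bar\Omega)$ and ends in $h(\partial\Omega)$. Its image under $\psi$ is a curve of length at most $CrK$ that stays within $\varepsilon$ of $\K_1$.

Along this curve, $\|\s\|$ starts below $3/2$ and ends at $2-\varepsilon$ or more, while
\[
\big|\langle\w,\w_0\rangle-\sin\big(\Lambda(\|\s\|-\tfrac32)_+\big)\big|\le(1+\Lambda)\varepsilon\le\tfrac12.
\]
So $\langle\w,\w_0\rangle$ passes between $1/2$ and $-1/2$ at least $c\Lambda$ times, and the curve has length at least $c\Lambda$. Therefore
\[
K\ge c\Lambda/r=c\Lambda^{t/(t-1)}\ge c'\kappa^{n/(n-2d)}.
\]
Taking $c_t<\min\{c',1\}$, we conclude that the maximal error exceeds $\varepsilon$ under the hypothesis of (ii).

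\medskip\noindent\textbf{Step 4: the mean squared error.}
Under that hypothesis $K\le\kappa^2$, so the reconstruction error is a $(1+\kappa^2)$-Lipschitz function of $\x$. The set $\K$ is a $C\kappa$-Lipschitz image of a subset of a ball of radius $7$ in $\R^d$. It therefore has a net of radius $\varepsilon/(2+2\kappa^2)$ with at most $\kappa^{Cd}$ points. Let $q$ be uniform on this net, which does not depend on $\W$, $\F$, or $\psi$. Some net point has error at least $\varepsilon/2$. Hence the mean squared error is at least $\kappa^{-Cd}\varepsilon^2/4\ge\kappa^{-C_td}$.\qed

\end{document}
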